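# The Price of Backward Recursion in Optimal SMART Designs with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocation ratios for a sequential multiple assignment randomized trial (SMART) can be chosen by backward recursion, so that each ratio depends only on the part of the trial that follows it. We determine how far designs of this kind can be improved when the aim is to minimize expected failures at a fixed asymptotic variance. We assume two treatments at each randomization, known response rates, and success probabilities in $(0,1-1/\kappa]$.

Consider two stages in which only non-responders are randomized again, and a comparison of two regimes that start differently. In the worst case, the best backward rule incurs exactly $(1+\sqrt{4\kappa-3})/2$ times the minimum number of failures. We find the exact factor, and a rule attaining it, for every number $K$ of stages. For the summed variance of all pairwise comparisons, the factor has order $\kappa^{(K-1)/(2K)}$ for fixed $K$. For arbitrary variance weights, of which a rule sees only the downstream ones, we find it exactly when $K\le4$ and within a factor of two otherwise. If responders are also randomized again, the two-stage factor for one comparison is exactly $\kappa$, which is attained without any adaptation at the second stage.

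## 1 Introduction

A SMART randomizes patients repeatedly in order to compare dynamic treatment regimes (DTRs) (Murphy, 2005). The M-Bridge study of drinking among college students is a typical example (Patrick et al., 2020). Participants are first randomized to $A$ or $B$. Responders continue with $A'$ or $B'$. Non-responders are randomized between $C$ and $D$ after $A$, and between $E$ and $F$ after $B$.

For a two-arm trial, Rosenberger et al. (2001) found the allocation that minimizes expected failures at a fixed asymptotic variance. Ghosh et al. (2024) carried this criterion over to the M-Bridge design. They solve the two second-stage problems separately and pass the solutions back to the first stage. They then compare DTRs by a Wald test, and they point out that the construction extends to more stages. In their design, the ratio between $C$ and $D$ uses the success probabilities of $C$ and $D$ alone. We ask how much could be gained by replacing their formulas with the best possible formulas of the same kind.

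Other adaptive randomization schemes for SMARTs are due to Cheung et al. (2015), Wang et al. (2022), Yang et al. (2024) and Norwood et al. (2024). Morciano and Moerbeek (2021) optimize the probabilities of a two-stage SMART jointly, for given costs and response rates. When variance alone matters, a backward Neyman-type recursion is optimal; see Mukherjee et al. (2022) and, for the comparison of two policies, Li et al. (2023).

Counting failures turns the objective into a product of cost and variance, as in Monte Carlo efficiency (Glynn and Whitt, 1992). In that setting, the best local sampling decisions are known to involve global quantities (Rath et al., 2022). To our knowledge, no earlier work determines the loss that all backward rules must suffer. We measure it by a worst-case ratio, as Papadimitriou and Yannakakis (1993) did for distributed linear programming.

The loss has a simple cause. If responders contribute many failures and little variance, the second stage should favor precision, so that the trial can be small. If they contribute much variance and few failures, the trial is large anyway, and the second stage should favor the better treatment. A backward rule cannot tell these situations apart. Our contribution is to compute the resulting minimax loss, including the way it compounds over stages.

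Section 2 sets up the problem and Section 3 states the results. Section 4 gives an adaptive procedure that avoids the loss by also passing information forward. Section 5 contains numerical values and Section 6 a discussion. All proofs are in the Appendix.

## 2 General Framework

Fix $K\ge2$ and $\kappa>1$, and write $L=K-1$ and $\delta=1/\kappa$. At each stage, patients who have not yet responded are randomized between two treatments, labelled 0 and 1.

A treatment sequence is a binary string $s$ with $1\le|s|\le K$. A patient who has received $s$ responds with known probability $\gamma_s\in(0,1)$ and is then not randomized again. We put $\gamma_s=1$ when $|s|=K$. *Cell* $s$ consists of the patients whose randomizations end with $s$. Their success probability is $p_s\in(0,1-\delta]$, and $q_s=1-p_s$.

A design specifies the conditional probability $x_s$ of assigning the last treatment of $s$. With products over nonempty prefixes, put
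$$P_s=\gamma_s\prod_{u\prec s}(1-\gamma_u),\qquad z_s=\prod_{u\preceq s}x_u .$$
Among $n$ patients, cell $s$ has expected size $nP_sz_s$. For weights $a_s\ge0$, not all zero, define
$$Q=\sum_sP_sq_sz_s,\qquad V=\sum_s\frac{P_sa_s}{z_s}, \tag{1}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$.

The expected number of failures is $nQ$. The asymptotic variance of a smooth function $g$ of the cell proportions is $V/n$, with $a_s=(\partial g/\partial p_s)^2p_sq_s/P_s^2$. Reaching variance $\epsilon$ therefore costs $QV/\epsilon$ expected failures. The *loss* of a design is
$$QV/W^2,\qquad\text{where } W^2=\inf QV \text{ over all designs.}$$

A *backward rule* selects a design as follows. For each nonempty $s$ with $|s|<K$, the probability $x_{s0}$ is an arbitrary function of $s$, $K$, $\kappa$ and the parameters $(\gamma_u,p_u,a_u)$ of the proper extensions $u$ of $s$. The first-stage probability may depend on every parameter. No continuity or symmetry is required.

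The *price* of a rule is the supremum of its loss over all parameter values. Each of the three sets of allocation ratios in Ghosh et al. (2024) is a backward rule.

## 3 Optimal Allocation Criteria

An embedded DTR is a string $d$ of length $K$, with success probability $p_d=\sum_{s\preceq d}P_sp_s$, where the sum runs over cells. We consider three criteria.

* **I. One comparison.** The variance is that of $\hat p_d-\hat p_{d'}$, for two given DTRs with different first treatments. Thus $a_s=p_sq_s$ on the prefixes of $d$ and $d'$, and $a_s=0$ elsewhere.
* **II. All comparisons.** The variance is summed over all pairs of DTRs. Thus $a_s=c_sp_sq_s$, where $c_s=2^{K-|s|}(2^K-2^{K-|s|})$.
* **III. Arbitrary weights.** The $a_s$ are free parameters. As with the other parameters, a later randomization sees only those downstream of it.

Let $\Pi_{\rm I},\Pi_{\rm II},\Pi_{\rm III}$ be the corresponding infima of the price over all backward rules.

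### 3.1 Comparison of Two Regimes

**Theorem 1.** *For every $K\ge2$ and $\kappa>1$, $\Pi_{\rm I}$ equals the unique root $r\in(1,\kappa)$ of*
$$r=1+(\kappa-1)\,r^{-1/(K-1)}. \tag{2}$$
*In particular, $\Pi_{\rm I}=(1+\sqrt{4\kappa-3})/2$ when $K=2$.*

Appendix A.3 gives an explicit rule attaining this value. In the M-Bridge design, suppose that the compared DTR starting with $A$ prescribes $D$. The rule gives $D$ to all non-responders if $p_{AD}\ge p_{AC}$. Otherwise it gives them $D$ with probability
$$\min\Big\{1,\ \frac{p_{AC}}{r\,(p_{AC}-p_{AD})}\Big\}.$$

### 3.2 Comparison of All Regimes

Criterion I gives some cells zero weight. The loss remains unbounded in $\kappa$ when every cell matters.

**Theorem 2.** *There are positive constants $c_K,C_K$, depending only on $K$, such that for all $\kappa>1$,*
$$c_K\,\kappa^{(K-1)/(2K)}\le\Pi_{\rm II}\le C_K\,\kappa^{(K-1)/(2K)}.$$

See Appendix A.4. For two stages the best possible order is thus $\kappa^{1/4}$. We can compare this with the existing ratios.

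**Proposition 1.** *Let $K=2$. Use the second-stage ratios of Ghosh et al. (2024), with any first-stage ratio. Under Criterion I, the price is infinite for each of their three objective functions. Under Criterion II with $\kappa\ge2$, it is at least $(\kappa-1)^{1/2}/4$ for the simple difference and the odds ratio, and at least $(\kappa-1)^{3/2}/4$ for the relative risk.*

See Appendix A.2. This does not contradict their derivations, which constrain a separate variance at each randomization. It measures the cost of using those ratios to compare DTRs.

### 3.3 Arbitrary Weights

**Theorem 3.** *Let $R$ be the unique root in $(1,\kappa)$ of*
$$R=\kappa-(\kappa-1)\big(1-R^{-1/(K-1)}\big)^{K-1}. \tag{3}$$
*Then $R\le\Pi_{\rm III}\le\min\{\kappa,2R\}$. Moreover, $\Pi_{\rm III}=R$ for all $\kappa$ if $K\le4$, and for all sufficiently large $\kappa$ for each fixed $K$.*

See Appendices A.5 and A.6. For $K=2$, equations (2) and (3) coincide, so a single Wald comparison is already as hard as arbitrary weights. For fixed $K$ and $\kappa\to\infty$, the equations give $r\sim\kappa^{1-1/K}$ and $R\sim(L\kappa)^{1-1/K}$.

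The upper bound $\kappa$ comes from Neyman allocation, which takes no account of failures. By (3),
$$\kappa-R\le(\kappa-1)\{(\log\kappa)/L\}^{L}.$$
So for fixed $\kappa$, the worst-case advantage of any backward rule over Neyman allocation vanishes faster than exponentially in $K$.

### 3.4 Randomization of Responders

Now let responders also be randomized between two treatments. A DTR then prescribes one second-stage treatment for each response group. A backward rule sets each second-stage probability from the two success probabilities in that group.

**Theorem 4.** *In this two-stage design, for the comparison of two DTRs with different first treatments, the smallest price of a backward rule is exactly $\kappa$. It is attained by always following the compared DTRs at the second stage.*

See Appendix A.7.

## 4 Adaptive Allocation Process

The lower bounds hold even when the downstream parameters are known exactly. They therefore apply to any adaptive procedure whose limiting allocation proportions form a backward rule.

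By contrast, the benchmark $W^2$ can be reached without knowing the success probabilities. Let $\mathcal Z$ be the cone of positive vectors with $z_s=z_{s0}+z_{s1}$ for $1\le|s|<K$. Dividing by $z_0+z_1$ turns such a vector into a design. Since $Q$ and $V$ are homogeneous of degrees $1$ and $-1$,
$$\inf_{z\in\mathcal Z}\{Q(z)+V(z)\}=2W. \tag{4}$$
This is a convex program. Once $z_s$ is given, the optimization downstream of $s$ involves only downstream parameters. Hence it suffices to pass one number forward to each randomization.

Suppose each outcome is observed before the next patient arrives. For patient $i$, estimate each $p_s$ by its sample proportion truncated at $1-\delta$, using 0 for an empty cell. Randomize according to the minimizer over $\mathcal Z$ of
$$\sum_sP_s\{\hat q_sz_s+(\hat a_s+1/i)/z_s\}. \tag{5}$$

**Proposition 2.** *Under Criterion I or II, for every parameter value, the cell sizes $n_s$ after $n$ patients satisfy*
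$$\Big(\sum_sn_sq_s\Big)\Big(\sum_sP_s^2a_s/n_s\Big)\longrightarrow W^2\quad\text{almost surely.}$$

The proof, in Appendix A.8, is a standard plug-in argument in the manner of Melfi et al. (2001).

## 5 Numerical Study

Table 1 lists the roots of (2) and (3).

**Table 1.** Smallest price of a backward rule, to two decimals.

| Largest success probability | $\kappa$ | I and III, $K=2$ | I, $K=3$ | I, $K=4$ | III, $K=3$ | III, $K=4$ |
|---|---|---|---|---|---|---|
| 0.50 | 2 | 1.62 | 1.75 | 1.82 | 1.92 | 1.99 |
| 0.75 | 4 | 2.30 | 2.79 | 3.07 | 3.38 | 3.86 |
| 0.90 | 10 | 3.54 | 5.02 | 5.96 | 6.63 | 8.77 |
| 0.95 | 20 | 4.89 | 7.80 | 9.86 | 10.80 | 15.86 |

Our constructions approach these values with some success probabilities near 0 and some response rates near 0 or 1. A smaller loss persists at less extreme values.

Take $(p_{AC},p_{AD})=(0.95,0.05)$, a pair used in the simulations of Ghosh et al. (2024). Apply Criterion I with a DTR prescribing $D$, and let $y$ be the probability of $D$. For $(\gamma_A,p_{AA'})=(0.4,0.05)$ and $(0.8,0.95)$, the losses within arm $A$ are, respectively,
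$$\frac{(0.41+0.54y)(0.4+0.6/y)}{0.95}\qquad\text{and}\qquad\frac{(0.05+0.18y)(0.8+0.2/y)}{(0.2+\sqrt{0.036})^2}.$$
The first decreases on $(0,1]$, the second increases on $[0.27,1]$, and both exceed 1.12 at $y=0.53$. A backward rule must use the same $y$ in both settings.

Choosing the worse setting in each arm, every backward rule incurs at least 12% more failures than necessary. The simple-difference ratio of Ghosh et al. has $y=1/(1+\sqrt{19})$, and its loss in the first setting is 1.94.

## 6 Discussion

For comparing DTRs, better stagewise formulas improve substantially on the worst case of the existing ones. Theorems 1–4 show where this improvement ends. To go further, a later randomization must use information about patients who never reach it.

The results concern worst cases and asymptotic variances, and they treat response rates as known constants. We have not determined the constants in Theorem 2. For $K\ge5$ and intermediate $\kappa$, Theorem 3 leaves a gap of at most a factor of two.

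## References

Cheung, Y. K., Chakraborty, B. and Davidson, K. W. (2015). Sequential multiple assignment randomized trial (SMART) with adaptive randomization for quality improvement in depression treatment program. *Biometrics* 71, 450–459.

Ghosh, R., Chakraborty, B., Nahum-Shani, I., Patrick, M. E. and Ghosh, P. (2024). Optimal adaptive SMART designs with binary outcomes. arXiv:2401.03326.

Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. *Operations Research* 40, 505–520.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 185–194.

Li, T., Shi, C., Wang, J., Zhou, F. and Zhu, H. (2023). Optimal treatment allocation for efficient policy evaluation in sequential decision making. arXiv:2311.02532.

Melfi, V. F., Page, C. and Geraldes, M. (2001). An adaptive randomized design with application to estimation. *Canadian Journal of Statistics* 29, 107–116.

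Morciano, A. and Moerbeek, M. (2021). Optimal allocation to treatments in a sequential multiple assignment randomized trial. *Statistical Methods in Medical Research* 30, 2471–2484.

Mukherjee, S., Hanna, J. P. and Nowak, R. (2022). ReVar: Strengthening policy evaluation via reduced variance sampling. arXiv:2203.04510.

Murphy, S. A. (2005). An experimental design for the development of adaptive treatment strategies. *Statistics in Medicine* 24, 1455–1481.

Norwood, P., Davidian, M. and Laber, E. (2024). Adaptive randomization methods for sequential multiple assignment randomized trials (SMARTs) via Thompson sampling. arXiv:2401.03268.

Papadimitriou, C. H. and Yannakakis, M. (1993). Linear programming without the matrix. *Proceedings of the 25th ACM Symposium on Theory of Computing*, 121–129.

Patrick, M. E. et al. (2020). A sequential multiple assignment randomized trial (SMART) protocol for empirically developing an adaptive preventive intervention for college student drinking reduction. *Contemporary Clinical Trials* 96, 106089.

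Rath, A., Grittmann, P., Herholz, S., Weier, P. and Slusallek, P. (2022). EARS: Efficiency-aware Russian roulette and splitting. *ACM Transactions on Graphics* 41(4).

Rosenberger, W. F., Stallard, N., Ivanova, A., Harper, C. N. and Ricks, M. L. (2001). Optimal adaptive designs for binary response trials. *Biometrics* 57, 909–913.

Wang, J., Wu, L. and Wahed, A. S. (2022). Adaptive randomization in a two-stage sequential multiple assignment randomized trial. *Biostatistics* 23, 1182–1199.

Yang, X., Cheng, Y., Thall, P. F. and Wahed, A. S. (2024). A generalized outcome-adaptive sequential multiple assignment randomized trial design. *Biometrics* 80.

## Appendix: Technical Details

### A.1 Derivation of the Recursions

A *position* is either a randomization or a *branch* $s$, meaning the point just after the last treatment of $s$ is assigned. Its *height* is the number of randomization stages that remain. Thus branch $s$ and the randomization following it both have height $K-|s|$.

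At each position, define $Q$ and $V$ by (1) for the subtrial that starts there. Let $m$, $v^2$ and $W^2$ be the infima of $Q$, $V$ and $QV$ over designs of that subtrial. Then $\delta\le m<1$ and $W^2\ge mv^2$. We write $(Q^*,V^*)$ for the values of an arbitrary competing design with $V^*<\infty$. This restriction changes none of the infima.

A branch of height 0 has $Q=q$ and $V=a$. A *response step* passes from a randomization to the preceding branch, whose cell has parameters $(\gamma,q,a)$. With $\bar\gamma=1-\gamma$,
$$Q'=\gamma q+\bar\gamma Q,\qquad V'=\gamma a+\bar\gamma V. \tag{6}$$
The same formulas give $m'$ and $v'^2$, and $W'\ge\bar\gamma W$.

A *randomization step* combines two branches, which we number 1 and 2 as convenient. If branch 2 has probability $y$, then
$$Q=(1-y)Q_1+yQ_2,\qquad V=\frac{V_1}{1-y}+\frac{V_2}{y}.$$
Here $V$ is convex in $y$. Its minimum $(\sqrt{V_1}+\sqrt{V_2})^2$ occurs at the Neyman value $y_N$, which makes the probabilities proportional to $\sqrt{V_i}$. With $u_i=\sqrt{Q_iV_i}$,
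$$QV=u_1^2+u_2^2+Q_2V_1\frac{y}{1-y}+Q_1V_2\frac{1-y}{y}. \tag{7}$$
This decreases up to the value $y_C$ that makes the probabilities proportional to $\sqrt{V_i/Q_i}$, and increases afterwards. Its minimum is $(u_1+u_2)^2$. Consequently,
$$m=\min(m_1,m_2),\qquad v=v_1+v_2,\qquad W=W_1+W_2 .$$

All our rules use $y_C$ at the first stage. To prove that such a rule has price at most $C$, it suffices to show $QV\le CW^2$ in both first-stage branches.

### A.2 Derivation of a Necessary Condition

**Lemma 1.** *Suppose a backward rule has price $\Lambda<\infty$. Fix a randomization after the first stage, and downstream parameters with $v>0$. Let $(Q,V)$ be the rule's values there. For every $\lambda>0$, every admissible $(q,a)$ for the preceding cell, and every competitor,*
$$(\lambda q+Q)(\lambda a+V)\le\Lambda(\lambda q+Q^*)(\lambda a+V^*). \tag{8}$$
*In particular, $V\le\Lambda v^2$. Under Criterion III, also $Q\le\Lambda m$.*

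*Proof.* Let $s$ be the preceding branch and set $\gamma_s=\lambda/(1+\lambda)$. Give the proper prefixes of $s$ response rate $\eta$. Give every cell outside branch $s$ success probability $\eta$, and weight zero under Criterion III. Set the remaining response rates to $1/2$. Because the rule is backward, these choices do not affect $(Q,V)$.

Whatever the rule does outside branch $s$, its product for the whole trial is at least $(1-\eta)^{2K}Q'V'$, because $z_s$ cancels.

Now extend the competitor by giving probability $1-\xi$ to each treatment along $s$, and by using equal randomization elsewhere outside branch $s$. For the whole trial, its failure probability is at most $Q'^*+K(\xi+\eta)$. Its variance is at most $(1-\xi)^{-K}V'^*+O_\xi(\eta)$. Letting $\eta\to0$ and then $\xi\to0$ gives $Q'V'\le\Lambda Q'^*V'^*$, which is (8).

For the second assertion, let $q\to1$ and $a\to0$, and then $\lambda\to\infty$. For the third, let $a\to\infty$ and then $\lambda\to0$. ∎

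*Proof of Proposition 1.* The ratios $\tau=x_{AC}/x_{AD}$ of Ghosh et al. for the simple difference, odds ratio and relative risk are
$$\sqrt{\frac{p_{AC}}{p_{AD}}},\qquad \sqrt{\frac{p_{AD}}{p_{AC}}}\,\frac{q_{AD}}{q_{AC}},\qquad \sqrt{\frac{p_{AC}}{p_{AD}}}\,\frac{q_{AD}}{q_{AC}} .$$
Under Criterion I with $D$ prescribed, $V/v^2=1+\tau$. Each ratio is unbounded as one success probability tends to zero.

Under Criterion II, take $(p_{AC},p_{AD})=(1-\delta,\delta)$. Then $V/v^2=(2+\tau+1/\tau)/4$, and the three ratios are $(\kappa-1)^{1/2}$, $(\kappa-1)^{1/2}$ and $(\kappa-1)^{3/2}$. Lemma 1 completes the proof. ∎

### A.3 Derivation of the Price for One Comparison

Relabel the treatments so that the compared DTRs are $0^K$ and $1^K$.

**Lower bound.** Let a rule have price $\Lambda<\infty$, and let $\eta\to0$. Give cell $0^K$ success probability $\eta$. For $2\le j<K$, give cell $0^j$ response rate $1-\eta$ and success probability $\eta^{K+1}$. Give all other proper extensions of $0$ success probability $1-\delta$.

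Let $y_j=x_{0^j}$ be the rule's probabilities. At the second-stage randomization,
$$V\ge\frac{\eta^{K-1}(1-\eta)}{y_2\cdots y_K},\qquad v^2\le\eta^{K-1}+K\eta^{K+1}.$$
By Lemma 1, some $j\ge2$ has $y_j\ge(1-o(1))\Lambda^{-1/L}$. At that stage-$j$ randomization, $Q\ge\delta+y_j(1-\delta)-2\eta$.

Consider the competitor that follows the DTR with probability $\eta^{1/2}$ at stage $j$, and with probability one afterwards. It has $Q^*\le\delta+\eta^{1/2}$ and $V^*\le K\eta^{1/2}$. Apply (8) with $q=\delta$, $a=\delta(1-\delta)$ and $\lambda=\eta^{1/4}$. This gives $Q\le(1+o(1))\Lambda\delta$.

Hence $\Lambda\ge1+(\kappa-1)\Lambda^{-1/L}$. The right side decreases in $\Lambda$, so $\Lambda\ge r$.

**The rule.** Put $t=r^{-1/L}$ and $\rho=1-t$. By (2), $r=t\kappa+\rho$, so $t+\rho m\le rm$ whenever $m\ge\delta$.

After a patient leaves the compared DTRs, use the treatments that minimize the failure probability. At a later-stage randomization on a compared DTR, let branch 2 be the one that continues it, and set
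$$y=\begin{cases}1,&Q_2\le t+\rho m,\\[2pt] \dfrac{t(1-m)}{Q_2-m},&\text{otherwise.}\end{cases}$$
Note that $y\ge t$.

We claim that $Q\le t+\rho m$ at every position after the first randomization. This holds at height 0 and off the compared DTRs. It is preserved by (6), and it is immediate when $y=1$. If $y<1$, the induction hypothesis forces $m<m_2$. Thus $Q_1=m$, and $Q=t+\rho m$.

**Upper bound.** Fix a cell $s$ on a compared DTR, and move backward from branch $s$ to its first-stage branch. At each position, let $b$ be the product of the factors $1/y$ passed so far, so that $b\le t^{-L}=r$. Let $\mu\ge m$ be the failure probability of the design that follows the DTR up to $s$ and minimizes failures afterwards. We prove
$$b(Q-\mu)\le t(1-\mu),\qquad bQ\le r\mu. \tag{9}$$

At branch $s$ we have $b=1$ and $\mu=m$, so both inequalities follow from the claim. A response step preserves the first because $Q'-\mu'=\bar\gamma(Q-\mu)$ and $1-\mu'\ge\bar\gamma(1-\mu)$. It preserves the second because $b\le r$.

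A randomization with $y=1$ changes none of $b,Q,\mu$. If $y<1$, then $\mu$ is unchanged and $b$ becomes $b/y$. The first inequality persists because
$$\frac{Q-\mu}{y}=Q_2-\mu+\frac{1-y}{y}(m-\mu)\le Q_2-\mu .$$
For the second, put $e=(\mu-m)/(1-m)\in[0,1]$. At most $L-1$ randomizations were passed before this one, so $b/t\le r$. The first inequality for branch 2 gives
$$\frac by=\frac{b(Q_2-\mu)+b(\mu-m)}{t(1-m)}\le1-e+er .$$
Since $Q\le\min(rm,1)$, we get $Qb/y\le(1-e)rm+er=r\mu$. This proves (9).

At the first-stage branch, let $b^*$ be the corresponding product for a competitor. Its product of assignment probabilities up to any prefix of $s$ is at least $1/b^*$, so $Q^*\ge\mu/b^*$. Thus $Qb\le rQ^*b^*$. Multiplying by $P_sa_s$ and summing over the cells of the DTR gives $QV\le rQ^*V^*$. This proves Theorem 1. ∎

### A.4 Derivation of the Price for All Comparisons

Here $\lesssim$ hides constants that depend only on $K$. Since $1\le c_s\le4^K$, we may take $a_s=p_sq_s$. Lemma 1 applies to these weights with the same proof.

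**Lower bound.** Every price is at least 1, so assume $\delta\le1/4$. Let a rule have price $\Lambda<\infty$. Among the proper extensions of $0$, give the cells $0^j$ success probability $\delta$ and all others $1-\delta$. Let the response rates be $1/2$. All these cells have weight $\delta(1-\delta)$.

With $y_j=x_{0^j}$, the second-stage randomization has $V\gtrsim\delta/(y_2\cdots y_K)$ and $v^2\lesssim\delta$. By Lemma 1, some $y_j\gtrsim\Lambda^{-1/L}$. At that randomization, $Q\ge y_j/4$.

A competitor using probability $\sqrt\delta$ there, and equal randomization afterwards, has $Q^*,V^*\lesssim\sqrt\delta$. Now (8), with $q=1/2$, $a=1/4$ and $\lambda=\sqrt\delta$, gives $y_j\sqrt\delta\lesssim\Lambda\delta$. Therefore $\Lambda\gtrsim\kappa^{L/(2K)}$.

**Upper bound.** Put $t=\delta^{1/(2K)}$ and $S=t^{-L}=t/\sqrt\delta$. At each later-stage randomization, number the branches so that $Q_1\le Q_2$, and use
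$$y=\min\Big\{y_0,\ \max\Big(\frac{Q_1}{Q_2},\frac{tv_2^2}{v^2}\Big)\Big\},\qquad y_0=\frac{V_2}{V_1+V_2}.$$
Let $M=\inf(Q^*+V^*)$, so that $M\ge2W$. We prove that at height $k\le L$,
$$\text{(i) } V\lesssim t^{-k}v^2,\quad\ \text{(ii) } Q\min(v^2,\delta)\lesssim\sqrt\delta\,W,\quad\ \text{(iii) } Q\lesssim SM,\quad\ \text{(iv) } QV\lesssim SW^2 .$$
There are at most $2L$ induction steps, so a constant factor may be lost at each. We use two facts, valid at every position:
$$v^2\ge\delta(1-m),\qquad m\min(v^2,\delta)\le\sqrt\delta\,W. \tag{10}$$
The first follows from $a_s\ge\delta p_s$ and $z_s\le1$. The second follows from $W\ge\sqrt m\,v$. At height 0 we have $Q=m$ and $V=v^2$, and all four statements hold.

*Response step.* Statements (i) and (iii) follow from (6) and $M'=\gamma(q+a)+\bar\gamma M$.

For (ii), the term $\gamma q\le m'$ of $Q'$ is covered by (10). If $m\ge1/2$, so is the term $\bar\gamma Q\le2m'$. If $m<1/2$, then $v^2\ge\delta/2$, and
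$$\bar\gamma Q\min(v'^2,\delta)\le2\bar\gamma Q\min(v^2,\delta)\lesssim\sqrt\delta\,W'.$$

For (iv), expand
$$Q'V'=\gamma^2qa+\gamma\bar\gamma(qV+aQ)+\bar\gamma^2QV. \tag{11}$$
For any competitor, $qV\lesssim SqV^*$ and $QV\lesssim SQ^*V^*$. By (iii) and $a\le q$, also $aQ\lesssim S(aQ^*+qV^*)$. This gives (iv).

*Randomization step.* Statement (i) follows from $\min(y_0,tv_2^2/v^2)\le y\le y_0$.

If $y=y_0$, then $QV=2(Q_1V_1+Q_2V_2)$. Otherwise $y\ge Q_1/Q_2$, so $Q\le2yQ_2$, and $y\le y_0$ gives $V\le2V_2/y$. In both cases (iv) follows.

For the other two statements, note that
$$Q\le2Q_1+tQ_2v_2^2/v^2 .$$
Statement (ii) now follows from
$$Q_1\min(v^2,\delta)\le2\sum_iQ_i\min(v_i^2,\delta),\qquad \frac{v_2^2}{v^2}\min(v^2,\delta)\le\min(v_2^2,\delta).$$

Statement (iii) is trivial if $m\ge1/2$. Otherwise $v^2\ge\delta/2$, and (ii) for branch 2 gives
$$tQ_2v_2^2/v^2\le2tQ_2\min(v_2^2,\delta)/\delta\lesssim SW_2\le SM .$$
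Also $Q_1\lesssim S\min_iM_i\le2SM$, because every design gives one branch probability at least $1/2$. This completes the induction, and (iv) proves Theorem 2. ∎

### A.5 Derivation of the Lower Bound for Arbitrary Weights

Fix a backward rule with price $\Lambda<\infty$. We show that every randomization of height $1\le k\le L$ has a sequence of downstream parameters along which
$$m\to\delta,\quad 0<v\to0,\quad\frac{1-Q}{1-\delta}\to\sigma,\quad\frac{v^2}{V}\to\omega,\qquad\text{with }\ \sigma^{1/k}+\omega^{1/k}\le1. \tag{12}$$
Throughout, $\eta\to0$. We pass to subsequences so that bounded quantities converge, and we write $y$ for the limiting probability of branch 2.

For $k=1$, give cells 1 and 2 the parameters $(p,a)=(1-\delta,0)$ and $(\eta,\eta)$. Then $\sigma=1-y$ and $\omega=y$.

For $k>1$, take sequences satisfying (12) at the two following randomizations. Number their limits $(\sigma_i,\omega_i)$ so that $\omega_2\le\omega_1$. Give both intervening cells $(p,a)=(\eta,0)$. Use response rate $\eta$ in branch 1 and $1-\eta$ in branch 2. Then
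$$m_1\to\delta,\qquad \frac{1-Q_1}{1-\delta}\to\sigma_1,\qquad Q_2\to1,\qquad \frac{v_2^2}{V_2}\to\omega_2 .$$
Advance the sequence in branch 1 fast enough that $v_1\le\eta v_2$. Since $V$ is at least the contribution of branch 2, we obtain $\sigma=(1-y)\sigma_1$ and $\omega\le y\omega_2\le y\omega_1$. Hölder's inequality gives
$$\sigma^{1/k}+\omega^{1/k}\le\big(\sigma_1^{1/(k-1)}+\omega_1^{1/(k-1)}\big)^{(k-1)/k}\le1,$$
which proves (12).

At height $L$, Lemma 1 gives $\omega\ge1/\Lambda$ and
$$\Lambda\ge\lim Q/m=\kappa-(\kappa-1)\sigma\ge\kappa-(\kappa-1)(1-\Lambda^{-1/L})^L .$$
The right side decreases in $\Lambda$, so $\Lambda\ge R$. ∎

### A.6 Derivation of the Upper Bound for Arbitrary Weights

Put $t=R^{-1/L}$, $\rho=1-t$ and $\alpha_k=\kappa-(\kappa-1)\rho^k$. The sequence $\alpha_k$ is increasing and concave, while $t^{-k}$ is convex. They agree at $k=0$ and $k=L$. Hence $t^{-k}\le\alpha_k\le R$ for $0\le k\le L$.

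We construct a rule of price $R$ under either of the conditions
$$\text{(A) }\ t(1+\sqrt\kappa)^2\le4\sqrt\kappa,\qquad\qquad\text{(B) }\ \kappa\ge(1+\rho)R .$$
Put $\pi_k=R$ in case (A) and $\pi_k=\alpha_k$ in case (B). In case (B) we have $\alpha_{k-1}\le\rho\alpha_k$, because
$$\alpha_k-\alpha_{k-1}=t(\kappa-1)\rho^{k-1}\ge t(\kappa-R)/\rho\ge tR\ge t\alpha_k .$$

At height $k$, the rule will satisfy
$$\text{(a) }1-Q\ge\rho^k(1-m),\qquad\text{(b) }V\le t^{-k}v^2,\qquad\text{(c) }QV\le\pi_kW^2 .$$
These hold at height 0. A response step preserves (a) and (b) by (6). Since $\kappa m\ge1$, (a) implies $Q\le\alpha_km\le\pi_km$. Comparing (11) term by term with a competitor then shows that (c) is also preserved.

**A first choice.** At a randomization, number the branches so that $Q_1\le Q_2$. Then $1-Q_1\ge\rho^{k-1}(1-m)$, so every $y\le t$ satisfies (a). If $V_1=V_2=0$, take $y=0$. Otherwise we first find a value $y_0$ satisfying (b) and (c).

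In case (A), take $y_0=y_C$, which gives (c). Since $Q_2/Q_1\le\kappa$,
$$V=\Big(\sum_i\sqrt{V_iQ_i}\Big)\Big(\sum_i\sqrt{V_i/Q_i}\Big)\le\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\big(\sqrt{V_1}+\sqrt{V_2}\big)^2,$$
and (b) follows.

In case (B) we use a defensive mixture, in the spirit of Hesterberg (1995). Put
$$h_i=t\,\frac{\sqrt{V_i}}{\sqrt{V_1}+\sqrt{V_2}}+\rho\,\frac{u_i}{u_1+u_2},$$
and take probabilities proportional to $V_i/h_i$. Since $h_1+h_2=1$,
$$V=\sum_i\frac{V_i}{h_i}\le\frac{(\sqrt{V_1}+\sqrt{V_2})^2}{t},\qquad QV=\sum_i\frac{u_i^2}{h_i}\le\frac{(u_1+u_2)^2}{\rho}.$$
These give (b) and (c).

**The correction.** If $y_0$ satisfies (a), use it. Otherwise use the value $y\in[t,y_0)$ at which (a) is an equality. We check (b) and (c) at this value.

If $y\ge y_N$, then $V(y)\le V(y_0)$. If $y<y_N$, then $y\ge ty_N$ and $1-y\ge1-y_N$, so $V(y)\le V(y_N)/t$. Either way, (b) holds.

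If $y\ge y_C$, then (c) is inherited from $y_0$ by (7). Suppose $y<y_C$. Equality in (a) and the induction hypothesis give
$$\rho(1-m)\ge(1-y)(1-m)+y(1-m_2).$$
This rearranges to $ym_2\ge t+(y-t)m\ge t$. Hence $V_2/y\le t^{-k}m_2v_2^2\le\pi_kW_2^2$. Also, $y<y_C$ gives $Q_2V_1y/(1-y)\le u_1u_2$. Since $Q\le1$,
$$QV=u_1^2+Q_2V_1\frac{y}{1-y}+\frac{QV_2}{y}\le\pi_k(W_1^2+W_1W_2+W_2^2)\le\pi_kW^2 .$$
This completes the induction. Since $\pi_L=R$, the price is at most $R$.

**Range of validity.** Using $y_N$ at all later stages gives $V=v^2$ and $Q\le\kappa m$, so $\Pi_{\rm III}\le\kappa$ always. If (B) fails, then $\kappa<2R$. Thus $\Pi_{\rm III}\le\min\{\kappa,2R\}$ in all cases. By (3), $R\le1+L\kappa R^{-1/L}$, so $R=o(\kappa)$ for fixed $K$. Hence (B) holds for large $\kappa$.

Finally let $L\le3$. Since $\kappa-1=(R-1)/(1-\rho^L)$, condition (B) is equivalent to
$$(1-t^L)\rho^{L-1}+\rho^L\ge1.$$
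The left side decreases in $t$, and it exceeds 1 at $t=1/5$ for $L=1,2,3$. So if (B) fails, then $t>1/5$ and $\kappa<(1+\rho)t^{-3}$. For such $t$ we have $t(1+5\rho)=t(6-5t)\ge1$, and therefore
$$(1+\sqrt\rho)^4\ge(1+\rho)(1+5\rho)\ge(1+\rho)/t .$$
It follows that $\sqrt\kappa\le(1+\sqrt\rho)^2/t=(1+\sqrt\rho)/(1-\sqrt\rho)$, which rearranges to (A). This proves Theorem 3. ∎

### A.7 Derivation of the Price When Responders Are Randomized

Index responders by 1 and non-responders by 0. In group $j$ of a first-stage branch, let $y_j$ be the probability of the prescribed treatment, $a_j$ its Bernoulli variance, and $Q_j$ the group's failure probability. Then
$$Q=\gamma Q_1+\bar\gamma Q_0,\qquad V=\gamma a_1/y_1+\bar\gamma a_0/y_0 .$$
Taking $y_0=y_1=1$ minimizes $V$, and $Q\le\kappa m$ always holds. So this rule has price at most $\kappa$.

Conversely, let a rule have price $\Lambda<\infty$. Sending the success probabilities in the other first-stage branch to zero, as in Lemma 1, gives $QV\le\Lambda Q^*V^*$ within this branch.

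In both groups, give the non-prescribed treatment success probability $1-\delta$. Write $y_j(\eta)$ for the rule's choice when the prescribed treatment has success probability $\eta$. Choose $\eta_i\to0$ such that $\eta_{i+1}\le\eta_i^4$ and $y_j(\eta_i)\to t_j$ for both $j$.

Take $\gamma=\eta_i$, with prescribed success probabilities $\eta_i$ for responders and $\eta_{i+1}$ for non-responders. The rule has
$$Q\to\delta+t_0(1-\delta),\qquad V\ge\eta_i^2(1-\eta_i)/y_1(\eta_i).$$
The competitor with $y_1=1$ and $y_0=\eta_i$ has $Q^*\to\delta$ and $V^*\le\eta_i^2+\eta_i^3$. Hence $\Lambda t_1\ge1+(\kappa-1)t_0$.

Exchanging the groups, with $\gamma=1-\eta_i$, gives $\Lambda t_0\ge1+(\kappa-1)t_1$. Thus $t_0+t_1>0$, and adding the two inequalities gives
$$\Lambda\ge\kappa-1+\frac{2}{t_0+t_1}\ge\kappa .$$
This proves Theorem 4. ∎

### A.8 Convergence of the Adaptive Allocation Process

The function (5) is strictly convex and diverges when a coordinate tends to 0 or $\infty$. It therefore has a unique minimizer $z^{(i)}$. Comparison with equal randomization bounds the minimum by a constant. Hence $c/i\le z_s^{(i)}\le C$, for positive constants that do not depend on $i$ or on the data.

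Patient $i$ thus enters each cell with conditional probability at least $c'/i$. By the conditional Borel–Cantelli lemma, every cell is visited infinitely often. The strong law then gives $\hat p_s\to p_s$ almost surely.

It follows that $\hat q_s/q_s\to1$, and that $\hat a_s/a_s\to1$ whenever $a_s>0$. The other weights are identically zero. Comparing $z^{(i)}$ with any fixed $z\in\mathcal Z$ and using (4) gives $(Q+V)(z^{(i)})\to2W$. In particular, the coordinates with $a_s>0$ stay bounded away from zero, and so does $N_i=z_0^{(i)}+z_1^{(i)}\le2C$.

The average design $\bar z=n^{-1}\sum_{i\le n}z^{(i)}/N_i$ is proportional to a convex combination of the $z^{(i)}$, in which any fixed initial segment has vanishing weight. The function $Q+V$ is convex, $QV$ is scale invariant, and $QV\le(Q+V)^2/4$. Therefore $Q(\bar z)V(\bar z)\to W^2$.

Finally, the strong law for bounded martingale differences gives $n_s/n-P_s\bar z_s\to0$ almost surely. Since $\bar z_s$ is bounded away from zero wherever $a_s>0$, Proposition 2 follows. ∎
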